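\documentclass[11pt,fleqn]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\title[Fourier transform of CARMA processes at path-dependent times]{Sharp mesh conditions for the truncated Fourier transform of L\'evy-driven CARMA processes observed at path-dependent times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{\mathbf{J}}
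\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
We ask when the truncated Fourier transform of a L\'evy-driven CARMA$(p,q)$ process on $[0,T]$ can be recovered from observations whose times are at most $h$ apart and depend on the path in an unknown way. For observations at arbitrary stopping times we find three necessary and sufficient conditions. The trapezoidal rule keeps its Gaussian limit if and only if $\sqrt T\rho(h)\to0$, where $\rho(h)$ is $\E|L(h)|$, $h\E|L(h)|$ or $h^2$ for $p-q=1$, $2$ or at least $3$, and $L$ is the driving process. A quadrature rule whose weights depend only on the observation times and which works for all CARMA processes exists if and only if $h\log T\to0$. If the weights may also depend on the observed values, the condition is just $h\to0$. In the last two cases our approximations have an $L^2$ error of order $h$, which in general cannot be improved even for equidistant data. Only second moments are assumed.
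\end{abstract}
\maketitle

\section{Introduction}

Continuous time autoregressive moving average (CARMA) processes, introduced in their L\'evy-driven form by Brockwell \cite{Br}, are a standard model for data recorded at irregular times. Often the process itself causes the irregularity: a sensor reports when the signal moves, or a patient is examined when the symptoms change. This raises a question. How dense must the observations be for spectral analysis to work, if nothing is known about the mechanism which triggers them?

The frequency domain theory of CARMA processes has been developed for times which do not depend on the process. Fasen and Fuchs \cite{FF} treat equidistant high-frequency data, and Gillberg \cite{Gi} uses splines for non-equidistant data. Sampling by an independent point process is studied by Lii and Masry \cite{LM} and, recently, by Bosserhoff, Francisci and Stelzer \cite{BFS}. Closest to us is the work of Fechner and Stelzer \cite{FS}. They prove asymptotic normality of the truncated Fourier transform
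$$\F_T(Y)(\omega)=\frac1{\sqrt T}\int_0^TY(t)e^{-i\omega t}\,dt$$
and of its trapezoidal approximation on deterministic grids with $N$ points and mesh $h$, provided that $Nh^3\to0$.

Path-dependent times are known to cause a bias in other problems. On a fixed time interval this has been analysed by Fukasawa \cite{Fu} for stochastic integrals and by Li et al.\ \cite{Li} for the realized volatility, under assumptions on the asymptotic structure of the sampling scheme. Over long horizons, Duffie and Glynn \cite{DG} estimate parametric Markov models which are observed with a state-dependent intensity. We are not aware of earlier results on the Fourier transform for unrestricted stopping times.

In this paper we assume about the stopping times only that they are at most $h=h(T)$ apart. The difficulty is that a bias of size $\beta$ per unit time shifts the transform by $\beta\sqrt T$. Any fixed order of accuracy therefore seems to demand that $h$ decreases like a power of $T$. This is true for the trapezoidal rule, but far from true in general. The exact conditions are as follows.
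\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Approximation & Condition & Result\\
\hline
trapezoidal rule, $p-q=1$ & $\sqrt T\,\E|L(h)|\to0$ & Theorem \ref{thm:trap}\\
trapezoidal rule, $p-q=2$ & $\sqrt T\,h\,\E|L(h)|\to0$ & Theorem \ref{thm:trap}\\
trapezoidal rule, $p-q\ge3$ & $\sqrt T\,h^2\to0$ & Theorem \ref{thm:trap}\\
best weights based on the times & $h\log T\to0$ & Theorem \ref{thm:main}\\
best weights based on times and values & $h\to0$ & Theorem \ref{thm:data}\\
\hline
\end{tabular}
\end{center}
The procedures in the last two rows use no knowledge of the orders, the coefficients or the driving process.

Several tools are borrowed from other fields. Feeding a rounding error back into later weights is the principle of $\Sigma\Delta$ quantization. Its exponential accuracy at growing order is due to G\"unt\"urk \cite{Gu}, following Daubechies and DeVore \cite{DD}, and Boufounos, Oppenheim and Goyal \cite{BOG} use such feedback against erasures. Here its role is to turn the quadrature error into a martingale. Our impossibility result rests on a variant of an inequality of Borwein, Erd\'elyi and K\'os \cite{BEK} for power series with bounded coefficients, and on a convexity argument modelled on the proof of the Bichteler--Dellacherie theorem (see \cite{Pr}). The data-dependent weights are selected by the comparison principle of Goldenshluger and Lepski \cite{GL}.

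Section \ref{sec:pre} contains the model and the definitions. In Section \ref{sec:lim} we treat in turn the trapezoidal rule, general quadrature rules and data-dependent weights, and we deduce the central limit theorem. Section \ref{sec:ex} gives examples and Section \ref{sec:con} some open questions.

\subsection*{Notation}
We write $\|\cdot\|_{L^2}$ for the norm of $L^2(\P)$ and $\|\cdot\|_2$ for the norm of the complex space $L^2(0,T)$. The transpose of $\bb$ is $\bb^\top$, and $x^-=\max\{-x,0\}$. Positive constants $c,C$ may change from line to line. They may depend on the model and on the frequency, but never on $T$, $h$ or the grid. Throughout, $T>1$ and $0<h<1$.

\section{Preliminaries}\label{sec:pre}

Let $(\G_t)_{t\in\R}$ be a filtration satisfying the usual conditions. It may contain randomness other than the driving noise.

\begin{assumption}\label{ass:L}
$L$ is a two-sided real L\'evy process with $\E L(1)=0$ and $\E L(1)^2=\sigma^2\in(0,\infty)$. Its increments before time $t$ are $\G_t$-measurable, and those after time $t$ are independent of $\G_t$.
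\end{assumption}

Let $a(z)=z^p+a_1z^{p-1}+\dots+a_p$ and $b(z)=b_0+\dots+b_qz^q$ be real polynomials with $p>q\geq0$ and $b_q\ne0$.

\begin{assumption}\label{ass:a}
The zeros of $a$ lie in the open left half-plane. Their largest modulus is denoted by $\lmax$.
\end{assumption}

Both assumptions are in force from now on. Let $\A$ be the $p\times p$ companion matrix with ones on the superdiagonal and last row $(-a_p,\dots,-a_1)$. Put $\e=(0,\dots,0,1)^\top$ and $\bb=(b_0,\dots,b_q,0,\dots,0)^\top$. The stationary CARMA process is the c\`adl\`ag process
\begin{equation}\label{eq:state}
Y(t)=\bb^\top\X(t)=\int_\R g(t-u)\,dL(u),\qquad d\X(t)=\A\X(t)\,dt+\e\,dL(t),
\end{equation}
where $\X$ is stationary and $g(t)=\bb^\top e^{\A t}\e\,\mathbf 1_{\{t\ge0\}}$. Its spectral density is $f_Y(\omega)=\frac{\sigma^2}{2\pi}|b(i\omega)/a(i\omega)|^2$. The form of $\A$ gives
\begin{equation}\label{eq:markov}
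\bb^\top\A^j\e=0\quad(0\le j<p-q-1),\qquad \bb^\top\A^{p-q-1}\e=b_q .
\end{equation}
For continuous observations the following is known.

\begin{theorem}[{\cite[Section 3.1]{FS}}]\label{thm:FS}
As $T\to\infty$, we have $\E|\F_T(Y)(\omega)|^2\to2\pi f_Y(\omega)$, and $\F_T(Y)(0)$ converges in law to $\mathcal N(0,2\pi f_Y(0))$. For $0<\omega_1<\dots<\omega_k$ the real and imaginary parts of the $\F_T(Y)(\omega_j)$ converge jointly in law to independent centred normal variables with variances $\pi f_Y(\omega_j)$.
\end{theorem}

From now on $\omega\in\R$ is fixed, and we usually omit the arguments $Y$ and $\omega$.

An \emph{$h$-grid} of $[0,T]$ is a sequence of random times $0=\tau_0\le\tau_1\le\dots$ with $\tau_j-\tau_{j-1}\le h$ and $\tau_j=T$ for all $j\ge N$, where $N$ is finite and may be random. It is \emph{adapted} if every $\tau_j$ is a stopping time. In limit statements $h=h(T)$ is a known deterministic function, and a \emph{family} of grids consists of one $h(T)$-grid for each $T$. An approximation of $\F_T$ is \emph{consistent} on a family if its difference from $\F_T$ tends to zero in probability.

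A \emph{quadrature rule} is an approximation of the form
\begin{equation}\label{eq:rule}
\Q_T=\frac1{\sqrt T}\sum_{t\in G}w_t\,Y(t),\qquad G=\{\tau_0,\dots,\tau_N\},
\end{equation}
where the complex weights $w_t$ are measurable functions of $\omega$, $T$, $h$ and the whole set $G$. No positivity, locality or boundedness is required. With $U(t)=e^{-i\omega t}Y(t)$, the trapezoidal rule is
$$\T_T=\frac1{\sqrt T}\sum_{j=1}^N\frac{\tau_j-\tau_{j-1}}2\big(U(\tau_{j-1})+U(\tau_j)\big).$$

\begin{remark}\label{rem:det}
Deterministic grids provide a benchmark. For them $\sqrt T(\T_T-\F_T)=\int_{-\infty}^T k(u)\,dL(u)$, where $k(u)$ is the trapezoidal error of $t\mapsto e^{-i\omega t}g(t-u)$. This error is at most $h/2$ times the total variation on $[0,T]$. Hence $|k(u)|\le Ch\min\{1,e^{cu}\}$ and
\begin{equation}\label{eq:det}
\|\T_T-\F_T\|_{L^2}\le Ch .
\end{equation}
So any relation between $h$ and $T$ below is caused by path dependence.

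In general no function of the data does better than \eqref{eq:det}. Let a Gaussian Ornstein--Uhlenbeck process be observed with constant step $\delta\in[h/2,h]$. Given the data, the $T/\delta$ bridges between observations are independent, and each contributes a variance of order $\delta^3$ to $\sqrt T\F_T$. Thus $\F_T$ is conditionally Gaussian with variance of order $h^2$. In particular $h\to0$ is necessary for consistency. This example also shows that the error bound of order $Nh^3$ in \cite[Section 3.2]{FS} cannot hold in general; its proof overlooks that $g$ is not smooth at $0$. We do not use that bound, and the limit theorems of \cite{FS} remain valid by \eqref{eq:det}.
\end{remark}

\section{Limit behaviour on path-dependent grids}\label{sec:lim}

\subsection{The Trapezoidal Rule}

Put $\ell(t)=\E|L(t)|$ and
$$\rho(h)=\begin{cases}\ell(h),&p-q=1,\\ h\,\ell(h),&p-q=2,\\ h^2,&p-q\ge3.\end{cases}$$

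\begin{theorem}\label{thm:trap}
Let $Y$ be given by \eqref{eq:state}, let $\omega\in\R$ and let $h(T)\to0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sqrt T\rho(h(T))\to0$.
\item[(ii)] $\E|\T_T-\F_T|\to0$ for every family of $h(T)$-grids, adapted or not.
\item[(iii)] $\T_T$ converges in law to the limit law of $\F_T$ for every family of adapted $h(T)$-grids with $N\le2\lceil T/h(T)\rceil$.
\end{enumerate}
\end{theorem}

We first collect some standard facts on first moments.

\begin{lemma}\label{lem:ell}
The function $\ell$ is non-decreasing and subadditive on $[0,\infty)$, $\ell(t)\ge t\ell(1)/2$ for $t\le1$, and $\E\sup_{0\le s\le t}|L(s)|\le4\ell(t)$. If $\psi\in L^2(\R)$ is real and $\psi\ge\beta>0$ on an interval $J$, then $\E|\int\psi\,dL|\ge\beta\,\ell(|J|)$.
\end{lemma}

\begin{proof}
By independence and Jensen's inequality, $\E|\int\mathbf 1_D\psi\,dL|\le\E|\int\psi\,dL|$ for every Borel set $D$. A function $\chi$ with values in $[0,1]$ equals $\int_0^1\mathbf 1_{\{\chi>s\}}ds$, so the inequality also holds with $\chi$ in place of $\mathbf 1_D$. The choice $\chi=\beta\mathbf 1_J/\psi$ gives the last claim, which includes monotonicity. Subadditivity is clear and yields $\ell(1)\le\lceil1/t\rceil\ell(t)$. If $L'$ is an independent copy of $L$, the inequalities of Jensen and L\'evy give
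$$\E\sup_{s\le t}|L(s)|\le\E\sup_{s\le t}|L(s)-L'(s)|\le2\E|L(t)-L'(t)|\le4\ell(t).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
(i)$\Rightarrow$(ii). If $p-q=1$, put $V=U$. The trapezoidal error on a cell $[s,t]$ is at most $t-s$ times the oscillation of $V$ on the cell. If $p-q\ge2$, then $U$ is absolutely continuous by \eqref{eq:markov}, with derivative $V(t)=e^{-i\omega t}\bb^\top(\A-i\omega I)\X(t)$. The error on the cell is then $\int_s^t(u-\frac{s+t}2)V(u)\,du$, which is bounded by $(t-s)^2$ times the oscillation of $V$.

Let $\operatorname{osc}(u)$ be the oscillation of $V$ on $[u-h,u+h]$. For every $h$-grid, $\sqrt T|\T_T-\F_T|$ is at most $\int_0^T\operatorname{osc}(u)\,du$ in the first case, and at most $h$ times this integral in the second. In both cases $V(t)=e^{-i\omega t}\mathbf c^\top\X(t)$ for a vector $\mathbf c$. Hence \eqref{eq:state} and Lemma \ref{lem:ell} give
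$$\E\operatorname{osc}(u)\le Ch+C|\mathbf c^\top\e|\,\ell(h).$$
We have $h\le C\ell(h)$, and $\mathbf c^\top\e=0$ if $p-q\ge3$. Thus $\E|\T_T-\F_T|\le C\sqrt T\rho(h)$.

(ii)$\Rightarrow$(iii) follows from Theorem \ref{thm:FS}.

(iii)$\Rightarrow$(i). Put $M=\lceil T/h\rceil$, $\delta=T/(2M)\in[h/4,h/2]$ and $t_k=(2k-1)\delta$ for $1\le k\le M$. Let $\T_T^0$ be the trapezoidal rule on the grid $0,2\delta,\dots,T$. Inserting the point $t_k$ changes it by $-\delta\Delta_k/(2\sqrt T)$, where
\begin{align*}
\Delta_k&=U(t_k-\delta)-2U(t_k)+U(t_k+\delta)=e^{-i\omega t_k}\int_\R\psi(t_k-u)\,dL(u),\\
\psi(x)&=e^{i\omega\delta}g(x-\delta)-2g(x)+e^{-i\omega\delta}g(x+\delta).
\end{align*}
The function $\psi$ vanishes for $x<-\delta$, and
\begin{equation}\label{eq:psi}
|\psi(x)|\le C\quad(|x|\le\delta),\qquad|\psi(x)|\le C\delta^2e^{-cx}\quad(x>\delta).
\end{equation}
The variable $\eta_k=\E[\Delta_k\,|\,\G_{t_k}]$ is obtained by restricting the integral to $u\le t_k$. We claim that for small $h$
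\begin{equation}\label{eq:eta}
\E|\eta_k|\ge c\rho(h).
\end{equation}
If $p-q=1$, then $\psi=-b_q+O(\delta)$ on $(0,\delta)$ by \eqref{eq:markov}. If $p-q=2$, then $\psi(x)=b_q(\delta-x)+O(\delta^2)$ on $(0,\delta/2)$. If $p-q\ge3$, we use that $\delta^{-2}\psi(x)\to e^{i\omega x}(e^{-i\omega x}g(x))''$ locally uniformly on $(0,\infty)$. This limit is not identically zero, because $g$ is non-zero and tends to zero. So $\pm\Re\psi$ or $\pm\Im\psi$ exceeds $c\delta^2$ on a fixed interval. In each case Lemma \ref{lem:ell} gives \eqref{eq:eta}.

Choose $\chi=\chi(T)\in\{1,i\}$ such that $\tilde\eta_k=\Re(\chi\eta_k)$ satisfies $\sum_k\E|\tilde\eta_k|\ge\frac12\sum_k\E|\eta_k|$. Insert $t_k$ exactly when $\tilde\eta_k<0$. This gives an adapted $h$-grid with $N\le2M$, for which $D_T=\Re(\chi(\T_T-\T_T^0))$ equals
\begin{equation}\label{eq:D}
\frac\delta{2\sqrt T}\sum_{k=1}^M\tilde\eta_k^{\,-}-\frac\delta{2\sqrt T}\sum_{k=1}^M\mathbf 1_{\{\tilde\eta_k<0\}}\Re\big(\chi(\Delta_k-\eta_k)\big).
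\end{equation}
By \eqref{eq:psi} all summands have second moment at most $C\delta$. Those of the second sum are martingale differences. For $l>k$, removing the integral over $u\le t_k$ from $\eta_l$ makes it independent of $\eta_k$ and changes it by at most $C\delta^2e^{-c(t_l-t_k)}$ in $L^2$. Since $x\mapsto x^-$ is Lipschitz, it follows that $\sum_{l>k}|\Cov(\tilde\eta_k^{\,-},\tilde\eta_l^{\,-})|\le C\delta^{3/2}$. Finally $\E\tilde\eta_k^{\,-}=\frac12\E|\tilde\eta_k|$, because $\eta_k$ is centred. Altogether,
\begin{equation}\label{eq:bias}
\E D_T\ge c\sqrt T\rho(h),\qquad\Var D_T\le Ch^2 .
\end{equation}
Suppose that (i) fails. Along a suitable sequence $\chi$ is constant and $D_T$ tends in probability to a constant in $(0,\infty]$. Then $\Re(\chi\T_T)$ and $\Re(\chi\T^0_T)$ cannot converge to the same law, so (iii) fails.
\end{proof}

\subsection{General Quadrature Rules and the Logarithmic Threshold}\label{sec:rules}

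Our main result determines how much can be gained by changing the weights.

\begin{theorem}\label{thm:main}
Fix $\omega\in\R$ and a function $h(T)$. There is a quadrature rule which is consistent for every CARMA process and on every family of adapted $h(T)$-grids if and only if
$$\lim_{T\to\infty}h(T)\log T=0 .$$
More precisely, the following holds.
\begin{enumerate}
\item[(a)] There is a quadrature rule $\Q^*_T$ such that, for every CARMA process and every adapted $h$-grid,
$$\|\Q^*_T-\F_T\|_{L^2}\le Ch\qquad\text{whenever}\quad64\,\lmax\,h\lceil\log T\rceil\le1 .$$
The constant $C$ depends only on $a$, $b$ and $\sigma$.
\item[(b)] There is an absolute constant $C_*$ with the following property. If $K>0$ and $\limsup h(T)\log T>C_*/K$, then every quadrature rule is inconsistent on some family of adapted $h(T)$-grids for some Gaussian Ornstein--Uhlenbeck process with $a_1\in[K,2K]$.
\end{enumerate}
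\end{theorem}

We begin with the construction for (a). It contains parameters $\theta_k$, which are needed only in Section \ref{sec:data}. Let $n\in\N$ and $\theta\in\C^n$ satisfy
\begin{equation}\label{eq:par}
\max_k|\theta_k|\le\frac\gamma{4n},\qquad\text{where}\quad\gamma=\frac1{4nh}.
\end{equation}
For a given $h$-grid define operators on $L^2(0,T)$ by
\begin{align*}
(Rv)(t)&=\int_{\tau_{j-1}}^tv(s)\,ds\quad\text{for }\tau_{j-1}<t\le\tau_j,\\
(\Gamma v)(t)&=\int_0^te^{-\gamma(t-s)}v(s)\,ds,\qquad H_\vartheta=I-(\gamma-\vartheta)\Gamma\quad(\vartheta\in\C).
\end{align*}
If the mass of a density $v$ is moved forward to the next observation time, then $Rv$ is the mass in transit. We pass it through $n$ high-pass filters, setting
$$r_0=Rv,\qquad r_k=H_{\theta_k}r_{k-1},\qquad y_k=r_{k-1}-r_k=(\gamma-\theta_k)\Gamma r_{k-1}.$$
Each $y_k$ is absolutely continuous with $y_k(0)=0$ and
\begin{equation}\label{eq:yprime}
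y_k'=(\gamma-\theta_k)H_0r_{k-1}=\gamma r_k-\theta_kr_{k-1}.
\end{equation}
The density $v$ is determined by the feedback equation
\begin{equation}\label{eq:feedback}
v=\phi+\sum_{k=1}^ny_k',\qquad\phi(t)=T^{-1/2}e^{-i\omega t},
\end{equation}
and we put
\begin{equation}\label{eq:Q}
\Q_T^\theta=\sum_{j=1}^NY(\tau_j)\int_{\tau_{j-1}}^{\tau_j}v(t)\,dt-Y(T)\sum_{k=1}^ny_k(T).
\end{equation}

\begin{lemma}\label{lem:feedback}
Under \eqref{eq:par}, equation \eqref{eq:feedback} has a unique solution $v\in L^2(0,T)$, and
\begin{equation}\label{eq:sizes}
\|r_k\|_2\le3h,\qquad\|y_k\|_2\le6h,\qquad|y_k(T)|\le3h\sqrt\gamma .
\end{equation}
The quadrature rule $\Q^\theta_T$ is symmetric in $\theta_1,\dots,\theta_n$, continuous on the polydisc \eqref{eq:par} and holomorphic in its interior. If the grid is adapted, then all $r_k$ and $y_k$ are predictable and
\begin{equation}\label{eq:identity}
\Q_T^\theta-\F_T=\int_0^Tr_n(t)\,dY(t).
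\end{equation}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality on each cell gives $\|R\|\le h$. The operators $\Gamma$ and $H_0$ are restrictions of convolutions with transfer functions $1/(ix+\gamma)$ and $ix/(ix+\gamma)$. Hence $\|\Gamma\|\le1/\gamma$, $\|H_0\|\le1$ and $\|H_{\theta_k}\|\le1+1/(4n)$. As $e^{1/4}<4/3$, we get
$$\|r_k\|_2\le\tfrac43h\|v\|_2,\qquad\|y_k'\|_2\le\tfrac54\gamma\cdot\tfrac43h\|v\|_2\le\frac{\|v\|_2}{2n}.$$
So the linear map $v\mapsto\sum_ky_k'$ has norm at most $1/2$. The Neumann series solves \eqref{eq:feedback}, with $\|v\|_2\le2\|\phi\|_2=2$. Together with $|(\Gamma r)(T)|\le(2\gamma)^{-1/2}\|r\|_2$ this gives \eqref{eq:sizes}.

The terms of the series are polynomials in $\theta$ and the convergence is uniform, which proves continuity and holomorphy. Symmetry holds because $\sum_ky_k=(I-H_{\theta_n}\cdots H_{\theta_1})Rv$ and the filters commute.

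Let the grid be adapted. Then $R$ and $\Gamma$ map bounded adapted left-continuous processes to processes of the same kind. They are also continuous from $L^2(0,T)$ to the supremum norm. Applying this to the partial sums of the series shows that $r_k$ and $y_k$ are adapted and left-continuous. Integration by parts on each cell gives
$$\sum_{j=1}^NY(\tau_j)\int_{\tau_{j-1}}^{\tau_j}v\,dt=\int_0^TvY\,dt+\int_0^Tr_0\,dY .$$
Insert \eqref{eq:feedback} and use $\int_0^Ty_k'Y\,dt=y_k(T)Y(T)-\int_0^Ty_k\,dY$. Since $r_0-\sum_ky_k=r_n$, we obtain \eqref{eq:identity}.
\end{proof}

The martingale part of \eqref{eq:identity} is of order $h$. The next result shows that each filter contracts the drift part.

\begin{prop}\label{prop:bound}
Assume \eqref{eq:par} and $64\lmax nh\le1$. For every adapted $h$-grid,
$$\|\Q_T^\theta-\F_T\|_{L^2}\le Ch\big(1+2^{-n}\sqrt T\big).$$
If $a(z)$ divides $\prod_k(z-\theta_k)$, then $\|\Q_T^\theta-\F_T\|_{L^2}\le Ch$. The constant depends only on $a$, $b$ and $\sigma$.
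\end{prop}

\begin{proof}
Choose a norm on $\C^p$ whose operator norm satisfies $\|\A\|\le2\lmax$. Then $\|\A\|\le\gamma/8$, so $\|(\gamma I-\A)^{-1}\|\le8/(7\gamma)$. Therefore the matrices
$$\B_k=(\gamma I-\A)^{-1}(\theta_kI-\A)$$
have norm at most $\frac87(\frac14+\frac18)<\frac12$. Put $\J_k=\int_0^Tr_k\X\,dt$. By \eqref{eq:yprime}, integration by parts and \eqref{eq:state},
$$\gamma\J_k-\theta_k\J_{k-1}=\int_0^Ty_k'\X\,dt=y_k(T)\X(T)-\A(\J_{k-1}-\J_k)-\e\int_0^Ty_k\,dL .$$
Equivalently,
$$\J_k=\B_k\J_{k-1}+(\gamma I-\A)^{-1}\Big(y_k(T)\X(T)-\e\int_0^Ty_k\,dL\Big).$$
The bounds \eqref{eq:sizes} are deterministic. By stationarity and the It\^o isometry, the last term has $L^2$ norm at most $Ch(\gamma^{-1/2}+\gamma^{-1})$. This is at most $Ch$, since $\gamma\ge16\lmax$. Iterating and summing a geometric series, we find
$$\|\J_n-\B_n\cdots\B_1\J_0\|_{L^2}\le Ch .$$
The Cauchy--Schwarz inequality gives $\|\J_0\|_{L^2}\le Ch\sqrt T$. By \eqref{eq:identity}, the error is $\bb^\top\A\J_n+\bb^\top\e\int_0^Tr_n\,dL$. Hence
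\begin{equation}\label{eq:general}
\|\Q_T^\theta-\F_T\|_{L^2}\le Ch\big(1+\sqrt T\,\|\B_n\cdots\B_1\|\big).
\end{equation}
This proves the first claim. Under the divisibility condition the product vanishes by the Cayley--Hamilton theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\Q_T^*=\Q_T^\theta$ with $n=\lceil\log T\rceil$ and $\theta=0$. Then $2^{-n}\sqrt T\le1$, and Proposition \ref{prop:bound} applies.
\end{proof}

For part (b) we shall construct grids on which the bias of a rule is a polynomial in $e^{-a_1\delta}$, with $\delta$ of order $1/\log T$. Consistency makes this polynomial small near $1$, whereas one of its first two coefficients can be made large. The following interpolation lemma, a variant of the estimates in \cite{BEK}, shows that these properties conflict.

\begin{lemma}\label{lem:interp}
Let $0<\epsilon\le1/2$, let $E\subset[\epsilon,2\epsilon]$ be closed with Lebesgue measure at least $\epsilon/2$, and let $n\in\N$. Let $z\in[e^{-2\epsilon},e^{-\epsilon}]\cup\{0,\frac14\}$. There are $x_1,\dots,x_n\in E$ and real numbers $\nu_j$ with $\sum_j|\nu_j|\le50^n$ such that every complex polynomial $f$ whose coefficients are bounded in modulus by $M$ satisfies
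$$\Big|(1-z)^2f(z)-\sum_{j=1}^n\nu_jf(e^{-x_j})\Big|\le\begin{cases}6M2^{-n},&z\in[e^{-2\epsilon},e^{-\epsilon}],\\6Me^{-2n\epsilon/3},&z\in\{0,\frac14\}.\end{cases}$$
\end{lemma}

\begin{proof}
We use the involution $\mu=(1-z)/(1+2z)$. For $\Re\mu\ge0$,
$$1-|z|^2=\frac{6\Re\mu+3|\mu|^2}{|1+2\mu|^2}\ge\frac{|1-z|^2}3 .$$
Since $|f(z)|\le2M/(1-|z|^2)$, the rational function $F(\mu)=(1-z)^2f(z)$ is bounded by $6M$ on the closed right half-plane.

Choose $x_1<\dots<x_n$ in $E$ with gaps at least $\epsilon/(2n)$. The greedy choice succeeds, as $n-1$ intervals of this length cannot cover $E$. Let $\mu_j$ correspond to $e^{-x_j}$. For $0\le x\le1$ the derivative of $x\mapsto\mu(e^{-x})$ lies in $[\frac13,\frac38]$. Hence
$$\frac\epsilon3\le\mu_j\le\frac{3\epsilon}4,\qquad\frac{|\mu_j-\mu_k|}{\mu_j+\mu_k}\ge\frac{|j-k|}{9n}.$$
Let $B(\mu)=\prod_k\frac{\mu-\mu_k}{\mu+\mu_k}$, and let $B_j$ be this product without its $j$th factor. For $\mu>0$ the residue theorem gives
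$$F(\mu)-\sum_{j=1}^n\frac{4\mu\mu_j}{(\mu+\mu_j)^2}\frac{B_j(\mu)}{B_j(\mu_j)}F(\mu_j)=\frac{B(\mu)}\pi\int_\R\frac{F(iy)}{B(iy)}\frac{\mu\,dy}{\mu^2+y^2}.$$
The left-hand side defines the $\nu_j$, and
$$\sum_j|\nu_j|\le\sum_j\frac1{|B_j(\mu_j)|}\le\sum_j\frac{(9n)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(18n)^{n-1}}{(n-1)!}\le50^n .$$
As $|B(iy)|=1$, the right-hand side of the identity is bounded by $6M|B(\mu)|$. In the first case of the lemma $\mu\in[\epsilon/3,3\epsilon/4]$, so each factor of $B(\mu)$ has modulus at most $5/13$. In the second case $\mu\in\{1,\frac12\}$, and each factor lies between $0$ and $e^{-2\mu_j/\mu}\le e^{-2\epsilon/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $\kappa=\log2/(24\log50)$ and $C_*=200/\kappa$. Let $L$ be a standard Brownian motion and $dY=-\alpha Y\,dt+dL$. Suppose that a rule $\Q_T$ is consistent for every $\alpha\in[K,2K]$ and every family of adapted $h(T)$-grids. All limits are taken along a sequence on which $h(T)\log T>C_*/K$, and $T$ is assumed to be large.

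\emph{Step 1: the grids.} Choose $m\in\N$ such that $\delta=T/(2m+1)$ satisfies
$$\epsilon:=K\delta\sim\frac{C_*}{4\log T}.$$
Then $3\delta\le h(T)$, and every fixed power of $\delta$ is $T^{o(1)}$. Put $t_j=j\delta$. For $\xi\in\{-1,1\}^m$, let $G(\xi)$ consist of $0$, $T$ and, for each $k\le m$, the point $t_{2k-1}$ if $\xi_k=1$ or the point $t_{2k}$ if $\xi_k=-1$. Its gaps are at most $3\delta$. Let $w_j=w_j(\xi)$ be the weight of $t_j$ in \eqref{eq:rule}, with $w_j=0$ if $t_j\notin G(\xi)$. Thus
\begin{equation}\label{eq:support}
\xi_kw_{2k-1}=w_{2k-1},\qquad\xi_kw_{2k}=-w_{2k}.
\end{equation}

We have $Y(t_j)=e^{-\alpha\delta}Y(t_{j-1})+\beta\zeta_j$, where $\beta^2\sim\delta$ and the $\zeta_j$ are independent standard normal variables. The spectral density of this autoregression shows that the covariance matrix of $(Y(t_j))_j$ has its eigenvalues in $[c\delta,C/\delta]$. Let $\zeta_1',\zeta_2',\dots$ be further independent standard normal variables, $\G_0$-measurable and independent of $L$.

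Let $\mathcal S$ be the set of all $s=(s_1,\dots,s_m)$ in which $s_k$ is a function of $\xi_1,\dots,\xi_{k-1}$ with values in $[-1,1]$. For $s\in\mathcal S$ define recursively
$$\xi_k=\operatorname{sign}\Big(s_k\zeta_{2k-1}+\sqrt{1-s_k^2}\,\zeta_k'\Big).$$
Then $\xi_k$ is $\G_{t_{2k-1}}$-measurable, so $G(\xi)$ is adapted. Prescribing the value of $\xi$ restricts each pair $(\zeta_{2k-1},\zeta_k')$ to a half-plane through the origin. Consequently $\xi$ is uniform on $\{-1,1\}^m$ \emph{for all $s$ and $\alpha$}. Moreover, given $\xi$, the variables $Y(0),\zeta_1,\zeta_2,\dots$ are still independent and their variances have not increased. They are still centred, except that
\begin{equation}\label{eq:condmean}
\E[\zeta_{2k-1}\,|\,\xi]=\sqrt{2/\pi}\,s_k\xi_k .
\end{equation}

\emph{Step 2: the size of the weights.} Take $s=0$ and $\alpha=K$. Then $\xi$ is independent of $Y$, and $D=\sqrt T(\Q_T-\F_T)$ is centred Gaussian given $\xi$. Consistency therefore implies $\E[|D|^2\,|\,\xi]=o_\P(T)$. The variable
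$$\Psi=2KY(0)+(K+i\omega)\int_0^Te^{i\omega u}\,dL(u)$$
satisfies $\E[Y(t)\Psi]=e^{i\omega t}$ on $[0,T]$ and $\E|\Psi|^2\le CT$. By the Cauchy--Schwarz inequality,
$$\sum_{j=0}^{2m+1}w_je^{i\omega t_j}-T=\E[D\Psi\,|\,\xi]=o_\P(T).$$
Also $\E[|\Q_T|^2\,|\,\xi]=O_\P(1)$, so the lower eigenvalue bound gives $\sum_j|w_j|^2=O_\P(T/\delta)$. In particular $w_0$ and $w_{2m+1}$ are $o_\P(T)$. Hence the set
$$\Xi=\Big\{\xi:\ \sum_{j=0}^{2m+1}|w_j|^2\le\frac T{\delta^2},\quad\Re\sum_{j=1}^{2m}w_je^{i\omega t_j}\ge\frac T2\Big\}$$
has probability tending to one. It depends neither on $s$ nor on $\alpha$.

\emph{Step 3: the conditional bias is small.} Consider the polynomial
$$f^s_\xi(z)=\sum_{k=1}^ms_k\xi_k\sum_{j=2k-1}^{2m}w_j(\xi)\,z^{j-2k+1}.$$
It is linear in $s$ and does not depend on $\alpha$. For $V=\sum_{j=1}^{2m}w_jY(t_j)$, formula \eqref{eq:condmean} gives
$$\E[V\,|\,\xi]=\sqrt{2/\pi}\,\beta f_\xi^s(e^{-\alpha\delta}).$$
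On $\Xi$ the conditional variance of $V$ is at most $CT\delta^{-3}$, and $|V-\sqrt T\Q_T|\le\sqrt T\delta^{-1}(|Y(0)|+|Y(T)|)$. Since $s$ may be chosen freely for each $T$, consistency holds uniformly in $s\in\mathcal S$. As $\F_T$ is bounded in $L^2$, we conclude that for every $\alpha\in[K,2K]$
$$\sup_{s\in\mathcal S}\P\big(\xi\in\Xi,\ |f^s_\xi(e^{-\alpha\delta})|>T^{3/4}\big)\to0 .$$
The supremum is lower semicontinuous in $\alpha$, so we may integrate over $\alpha$ and use dominated convergence. By Fubini's theorem and Markov's inequality, the following holds with probability $1-o(1)$, uniformly in $s$: we have $\xi\in\Xi$, and the closed set
$$E=\{x\in[\epsilon,2\epsilon]:|f^s_\xi(e^{-x})|\le T^{3/4}\}$$
has measure at least $\epsilon/2$.

For such $\xi$ the coefficients of $f^s_\xi$ are bounded by $\sum_{j=1}^{2m}|w_j|\le T\delta^{-3/2}$. Apply the first case of Lemma \ref{lem:interp} with $n=\lfloor\log T/(8\log50)\rfloor$. Then $50^n\le T^{1/8}$ and $2^{-n}\le2T^{-3\kappa}$, whence
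\begin{equation}\label{eq:small}
\sup_{\epsilon\le x\le2\epsilon}|f^s_\xi(e^{-x})|\le T^{o(1)}\big(T^{7/8}+T^{1-3\kappa}\big)\le T^{1-2\kappa}.
\end{equation}

\emph{Step 4: passing to expectations.} Apply the second case of the lemma with $E=[\epsilon,2\epsilon]$ and $n=\lceil12/\epsilon\rceil$, and divide by $(1-z)^2$. We obtain linear functionals $\Pi_0,\Pi_1$, independent of $s$ and $\xi$, such that
\begin{equation}\label{eq:Pi}
|\Pi_0f-f(0)|\le\frac M{100},\qquad|\Pi_1f-f(\tfrac14)|\le\frac M{100}
\end{equation}
for all polynomials with coefficients bounded by $M$. Each is a combination of values on $[e^{-2\epsilon},e^{-\epsilon}]$ whose coefficients have total modulus at most $2\cdot50^n$. This is at most $T^\kappa$, because $n\sim48\log T/C_*$ and $48\log50<200$.

Extend $f^s_\xi$ linearly to $s\in\mathcal S+i\mathcal S$. For $s,s'$ in this set put
$$\Phi_{s,s'}(\xi)=\Re\big(\Pi_0f^s_\xi+\Pi_1f^{s'}_\xi\big).$$
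By \eqref{eq:small}, each pair $(s,s')$ satisfies $\Phi_{s,s'}\le4T^{1-\kappa}$ on a subset of $\Xi$ of probability at least $1/2$. From now on $\E$ refers to the uniform law of $\xi$. Let $\mathcal Z$ be the set of functions $Z(\xi)$ with $0\le Z\le\mathbf 1_\Xi$ and $\E Z\ge1/2$. Taking indicators, we see that $\max_{s,s'}\min_{Z\in\mathcal Z}\E[Z\Phi_{s,s'}]\le4T^{1-\kappa}$. The expectation is real bilinear in $Z$ and $(s,s')$, and both range over compact convex sets of finite dimension. By von Neumann's minimax theorem there is a single $Z\in\mathcal Z$ with
\begin{equation}\label{eq:minimax}
\E[Z\Phi_{s,s'}]\le4T^{1-\kappa}\qquad\text{for all }s,s'\in\mathcal S+i\mathcal S .
\end{equation}

\emph{Step 5: the contradiction.} For $j\in\{2k-1,2k\}$ put $u_j=\E[Zw_j\,|\,\xi_1,\dots,\xi_{k-1}]$, and let $u_j=0$ for $j>2m$. Define
$$S=\max\Big\{\sum_{k=1}^m\E|u_{2k-1}|,\ \sum_{k=1}^m\E|u_{2k}|\Big\}.$$
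The definitions of $\Xi$ and $\mathcal Z$ give $2S\ge\Re\,\E[Z\sum_{j=1}^{2m}w_je^{i\omega t_j}]\ge T/4$. By \eqref{eq:support}, the polynomial $f=\E[Zf^s_\xi]$ has the coefficients
\begin{align*}
c_0&=\sum_k\E[s_ku_{2k-1}],\qquad c_1=-\sum_k\E[s_ku_{2k}],\\
c_l&=\sum_k\E[s_k\xi_ku_{2k-1+l}]\qquad(l\ge2).
\end{align*}
Since $u_{2k-1}$ and $u_{2k}$ depend only on $\xi_1,\dots,\xi_{k-1}$, we can choose complex $s_k$ of modulus one such that $|c_0|=S$ or $|c_1|=S$. All coefficients are bounded by $S$. If $|c_1|=S$, then $|f(\frac14)-f(0)|\ge S/4-S/12$. In both cases, therefore, $|f(0)|+|f(\frac14)|\ge S/6$. Apply \eqref{eq:minimax} to two suitable multiples of $s$ by constants of modulus one. With \eqref{eq:Pi} we get
$$4T^{1-\kappa}\ge|\Pi_0f|+|\Pi_1f|\ge\frac S6-\frac S{50}\ge\frac T{56},$$
which is false for large $T$.
\end{proof}

Parts (a) and (b) together give the equivalence in Theorem \ref{thm:main}, since $K$ may be taken arbitrarily large.

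\subsection{Data-dependent Weights and Asymptotic Normality}\label{sec:data}

By the second part of Proposition \ref{prop:bound}, the logarithm disappears if $a$ is known. We now show that the observed values can replace this knowledge, and that $a$ need not be estimated accurately for this purpose.

Put $d=\lceil h^{-1/4}\rceil\ge2$ and $n=2d$. The polydisc \eqref{eq:par} then has radius $R_0=1/(64d^2h)$. Let
$$\Theta=\{\theta\in\C^d:\max_k|\theta_k|\le R_0/d\}.$$
For $\theta,\theta'\in\C^d$ write $\Q(\theta,\theta')$ for the rule \eqref{eq:Q} with parameter $(\theta,\theta')\in\C^n$. Let $\hat\theta$ be a measurable minimizer over the compact set $\Theta$ of the continuous function
$$\Delta(\theta)=\max_{\theta',\theta''\in\Theta}|\Q(\theta,\theta')-\Q(\theta,\theta'')| ,$$
and put $\widehat\Q_T=\Q(\hat\theta,\hat\theta)$. This quantity is computed from $\omega$, $h$ and the observations alone.

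\begin{theorem}\label{thm:data}
For every CARMA process there are $h_0,C>0$, depending only on $a$, $b$ and $\sigma$, such that
$$\|\widehat\Q_T-\F_T\|_{L^2}\le Ch$$
for all $h\le h_0$, all $T>1$, all $\omega\in\R$ and all adapted $h$-grids. Hence an approximation which is consistent for every CARMA process and on every family of adapted $h(T)$-grids exists if and only if $h(T)\to0$.
\end{theorem}

\begin{proof}
For small $h$ we have $d\ge p$ and $R_0/d\ge\lmax$. As $n\le d^3$, the latter implies $64\lmax nh\le1$. Let $\theta^*\in\Theta$ consist of the zeros of $a$, with multiplicities, followed by $d-p$ entries equal to $0$. Put $\varphi(\theta')=\Q(\theta^*,\theta')-\F_T$. Proposition \ref{prop:bound} gives $\|\varphi(\theta')\|_{L^2}\le Ch$ whenever $\max_k|\theta_k'|\le R_0$.

By Lemma \ref{lem:feedback} and Cauchy's formula, $M=\max_\Theta|\varphi|$ is at most $(1-1/d)^{-d}\le4$ times the mean of $|\varphi|$ over the torus $|\theta_1'|=\dots=|\theta_d'|=R_0$. Minkowski's inequality yields $\|M\|_{L^2}\le Ch$. Now $\Delta(\hat\theta)\le\Delta(\theta^*)\le2M$, and $\Q$ is symmetric. Therefore
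$$|\widehat\Q_T-\F_T|\le|\Q(\hat\theta,\hat\theta)-\Q(\hat\theta,\theta^*)|+|\Q(\theta^*,\hat\theta)-\F_T|\le3M .$$
The necessity of $h(T)\to0$ was shown in Remark \ref{rem:det}.
\end{proof}

Combining Theorems \ref{thm:FS}, \ref{thm:main}(a) and \ref{thm:data} with Slutsky's lemma, we obtain the central limit theorem.

\begin{cor}\label{cor:clt}
Let $Y$ be observed on any family of adapted $h(T)$-grids. All assertions of Theorem \ref{thm:FS} hold for $\Q_T^*$ in place of $\F_T$ if $h(T)\log T\to0$, and for $\widehat\Q_T$ if $h(T)\to0$. In particular, the squared moduli at $0<\omega_1<\dots<\omega_k$ converge in law to independent exponential variables with means $2\pi f_Y(\omega_j)$.
\end{cor}

\section{Illustrative examples}\label{sec:ex}

\begin{example}
The simulations in \cite{FS} use CAR$(1)$ and CARMA$(2,1)$ processes, so $p-q=1$. They are driven by a Brownian motion, a Variance Gamma process or a difference of Poisson processes. These cases behave differently once the grid depends on the path.

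For the two jump processes the total variation on $[0,1]$ is integrable, so $\ell(h)$ is of order $h$. The condition of Theorem \ref{thm:trap} is then $Th^2\to0$. Since $Nh\ge T$, it follows from $Nh^3\to0$. Thus the condition of \cite{FS} suffices even for grids chosen with knowledge of the entire path.

For standard Brownian motion $\ell(h)=\sqrt{2h/\pi}$, and the condition is $Th\to0$. With $h=T^{-2/3}$, the adapted grids used in \eqref{eq:D} satisfy $Nh^3=O(T^{-1/3})$. Nevertheless, by \eqref{eq:det} and \eqref{eq:bias}, we have $|\T_T|\ge cT^{1/6}$ with probability tending to one. On the same grids the error of $\Q^*_T$ is $O(T^{-2/3})$ in $L^2$.
\end{example}

\begin{example}
For $\theta=0$ the weights in \eqref{eq:Q} can be computed in one pass through the data. Starting from zero, one solves between observations the linear system with constant coefficients
$$r_0'=\phi+\gamma\sum_{k=1}^nr_k,\qquad y_k'=\gamma r_k,\qquad r_k=r_0-y_1-\dots-y_k .$$
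At an observation time the current value of $r_0$ multiplies the observation, and $r_0$ is reset to zero. At time $T$ the correction in \eqref{eq:Q} is subtracted.

If $n$ is kept fixed, then $\|\B_k\|=O(h)$, and \eqref{eq:general} gives an error of order $h+\sqrt Th^{n+1}$. A single filter therefore already replaces the condition $Th\to0$ of the Brownian example by $Th^4\to0$, and two filters replace it by $Th^6\to0$.
\end{example}

\section{Conclusion and Outlook}\label{sec:con}

When the observation times may react to the process, the trapezoidal rule needs a polynomially small mesh, and for $p-q\le2$ the rate depends on the small-time behaviour of the noise. Weights based only on the times need exactly $h\log T\to0$. With weights that also use the values, arbitrary stopping times allow the same $O(h)$ error bound as deterministic grids.

Our constructions require a known bound on the mesh, and the minimization defining $\widehat\Q_T$ was not designed to be cheap. For grids which anticipate the path we have treated only the trapezoidal rule, and the best possible condition there remains open. Finally, the $L^2$ bounds of Theorems \ref{thm:main}(a) and \ref{thm:data} do not depend on the frequency. They may therefore be a starting point for Whittle estimation under path-dependent sampling.

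\end{document}
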